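\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mean}{\mathfrak{m}}
\newcommand{\dfn}[1]{{\bf #1}}

\title[Sums of Kronecker powers]{The maximal spectrum of a sum of Kronecker powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

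\begin{document}

\begin{abstract}
The Blondel-Nesterov approximations to the joint spectral radius come from the
leading eigenvalue of $T_k=\sum \overline{X_i^{\otimes k}}\otimes X_i^{\otimes k}.$
We determine the multiplicity of that eigenvalue. For an irreducible tuple, possibly
singular, there is one compact matrix group $K$ such that, for every $k,$ the
leading eigenspace is naturally isomorphic to a space of $K$-invariant tensors. The
multiplicity is then $\int_K|\Tr u|^{2k}\dd u,$ and is either always $1$ or always at
least the $k$-th Catalan number. For any tuple with nonzero joint spectral radius,
the multiplicity is a sum of such moments. The degree of $K$ is the proximal
dimension of the tuple. For irreducible tuples we give a closed formula for it using
only $T_1$ and $T_2,$ which can be evaluated in polynomial time when the entries are
rational. We also show that, for every real tuple,
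$\rho(\sum X_i^{\otimes k})^{1/k}$ converges along the odd integers.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Let $X=(X_1,\ldots,X_d)\in M_n(\C)^d.$ For a word $w=i_1\ldots i_m$ of length
$|w|=m,$ write $X_w=X_{i_1}\cdots X_{i_m}.$ All of our words are nonempty. The
\dfn{joint spectral radius} of $X$ is
$$\rho(X)=\lim_{m\to\infty}\max_{|w|=m}\|X_w\|^{1/m}.$$
It can be approximated through the ordinary spectral radii of
$$Y_k=\sum_i X_i^{\otimes k}\qquad\text{and}\qquad
T_k=\sum_i\overline{X_i^{\otimes k}}\otimes X_i^{\otimes k}.$$
Blondel and Nesterov \cite{BN} proved that $\rho(Y_k)^{1/k}\to\rho(X)$ when the $X_i$
preserve a proper cone. Pascoe \cite{Pascoe} calls $\rho(T_1)^{1/2}$ the
\dfn{outer spectral radius}, and uses it to obtain $\rho(T_k)^{1/2k}\to\rho(X)$ for
all tuples. For real tuples, $T_k=Y_{2k}.$

The matrix $T_k$ represents the completely positive map
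$$\phi_k(H)=\sum_i X_i^{\otimes k}H(X_i^{\otimes k})^*,$$
so $\rho(T_k)$ is one of its eigenvalues. We call it the \dfn{leading eigenvalue}
and write $m_k$ for its algebraic multiplicity. In the last section of
\cite{Pascoe} it is reported that, in nontrivial real test cases, the leading
eigenvalue was simple and its eigenvector was a symmetric tensor. The quantum
Perron-Frobenius theorem \cite{EHK,Pascoe,BSS} does not account for this. It requires
irreducibility, and the tuple $(X_i^{\otimes k})$ is reducible whenever $n,k\geq2.$
Our question is: what is the sequence $m_1,m_2,\ldots,$ and what does it count?

It counts the invariants of a compact group. Let $\cS$ be the closure of
$\{tX_w : t\geq 0,\ w \text{ a word}\}.$ For $X\neq0,$ the \dfn{proximal dimension} $r$
is the least rank of a nonzero element of $\cS.$ We call $X$ \dfn{irreducible} if,
for $\F=\R$ or $\F=\C,$ it is a nonzero tuple with entries in $\F$ and with no
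invariant subspace in $\F^n$ other than $0$ and $\F^n.$ An irreducible tuple is
\dfn{quasi-multiplicative}, meaning that $X\neq 0$ and there are $c>0$ and
$\ell\in\mathbb N$ such that
\begin{equation}\label{qm}
\max_{|w|\leq\ell}\|gX_wh\|\geq c\|g\|\|h\|\qquad\text{for all } g,h\in\cS.
\end{equation}
For a quasi-multiplicative tuple, $\cS$ contains an idempotent $e$ of rank $r.$ We fix
one, and put $E=\ran e.$ Then
$$K=\{u\in e\cS e : |\det (u|_E)|=1\}$$
is a compact group with identity $e,$ which we call the \dfn{structure group} of $X.$
(These facts are recalled in Section \ref{prelim}.) Integrals over $K$ are with
respect to Haar probability measure.

As in \cite{Pascoe}, the \dfn{maximal spectrum} of a matrix consists of those
eigenvalues of greatest modulus which have the largest Jordan blocks, and it is
\dfn{nondegenerate} when those blocks have size one.

\begin{theorem}[Perron-Frobenius theorem for Kronecker powers]\label{main}
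Let $X$ be irreducible, or more generally quasi-multiplicative, and let $k\geq1.$
\begin{enumerate}
\item The maximal spectrum of $T_k$ is nondegenerate.
\item The matrix $\overline{e^{\otimes k}}\otimes e^{\otimes k}$ maps
$\ker(T_k-\rho(T_k))$ isomorphically onto the space of $K$-invariant tensors in
$\overline{E}^{\otimes k}\otimes E^{\otimes k}.$ In particular,
$$m_k=\int_K|\Tr u|^{2k}\dd u.$$
\item The Kraus operators of
$$\hat\phi_k=\lim_{N\to\infty}\frac1N\sum_{m=1}^N\frac{\phi_k^m}{\rho(T_k)^m}$$
span the same space as $\{g^{\otimes k}: g\in\cS \text{ has rank } r\}.$
\end{enumerate}
\end{theorem}
Theorem \ref{main} is proved in Section \ref{leadsect}. Part (3) identifies, for
Kronecker powers, the ideal which \cite{Pascoe} associates to the averaged iterates of
a completely positive map. Note that $m_k$ depends only on $\cS.$ So it is unchanged
if we multiply the $X_i$ by different positive constants or append some of their
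products to the tuple, although these operations change the leading eigenvalue.

\begin{corollary}\label{dichotomy}
Let $X$ be quasi-multiplicative. The following are equivalent:
\begin{enumerate}
\item $m_k=1$ for all $k.$
\item $m_k=1$ for some $k\geq2.$
\item $r=1.$
\item Some $X_w$ has a simple nonzero eigenvalue whose modulus is strictly greater
than that of every other eigenvalue.
\end{enumerate}
If these conditions fail, then $m_k\geq\frac{1}{k+1}\binom{2k}{k}$ for all $k.$ In
either case, $m_k^{1/2k}\to r.$
\end{corollary}
The isomorphism in Theorem \ref{main} commutes with permutations of like tensor
factors. So, for a real quasi-multiplicative tuple satisfying (4), the leading
eigenvector of $Y_{2k}$ is unique up to scaling and symmetric, as in the
experiments of \cite{Pascoe}.

The Catalan bound is attained for every even $n.$ View quaternionic matrices of size
$n/2$ as complex matrices of size $n.$ Take any quaternionic tuple which includes the
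matrix units $E_{ij},$ together with $q_1E_{11}$ and $q_2E_{11},$ where $q_1,q_2$
generate a dense subgroup of the unit quaternions. The tuple is irreducible, and
quaternionic matrices have even complex rank. So $r=2,$ $K\cong SU(2),$ and
$m_k=1,2,5,14,\ldots.$

\subsection{The rest of the maximal spectrum}
The same group governs all of the mixed sums
$$T_{a,b}=\sum_i\overline{X_i^{\otimes a}}\otimes X_i^{\otimes b}.$$
For $s>0,$ let
$$\lambda_s=\lambda_s(X)=\lim_{m\to\infty}\Big(\sum_{|w|=m}\|X_w\|^s\Big)^{1/m}.$$
Up to normalization, $\lambda_s^{1/s}$ is the \dfn{$s$-radius} of $X.$ For every
tuple, $\rho(T_{a,b})\leq\lambda_{a+b}$ and $\rho(T_k)=\lambda_{2k}$; compare
\cite{Prot97,Zhou}.

\subsubsection{The quasi-multiplicative case}
Let $\Gamma$ be the group of those $\zeta$ in the unit circle $\T$ such that
$\zeta^{|w_j|}\to1$ whenever $t_jX_{w_j}\to e$ with $t_j>0.$ We will see that each
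$\zeta\in\Gamma$ determines a continuous character $\chi_\zeta:K\to\T$ by the rule
\begin{equation}\label{chi}
\chi_\zeta(u)=\lim_j\zeta^{|w_j|}\qquad\text{whenever } t_jX_{w_j}\to u,\ t_j>0.
\end{equation}

\begin{theorem}\label{phases}
Let $X$ be quasi-multiplicative, let $s=a+b\geq1,$ and let $\zeta\in\T.$ Any
eigenvalues of $T_{a,b}$ of modulus $\lambda_s$ are semisimple. The multiplicity of
$\zeta\lambda_s$ is $0$ if $\zeta\notin\Gamma,$ and otherwise it is
$$\int_K(\overline{\Tr u})^{a}(\Tr u)^b\,\overline{\chi_\zeta(u)}\dd u.$$
\end{theorem}

\begin{corollary}\label{period}
If $X$ is irreducible over $\C,$ there is a $q\in\mathbb N$ such that the maximal
spectrum of $T_k/\rho(T_k)$ consists of $q$-th roots of unity for every $k,$ and
contains all of them for large $k.$
\end{corollary}
Theorem \ref{phases} and Corollary \ref{period} are proved in Section
\ref{phasesect}. The period $q$ need not be visible in the maximal spectrum of $T_1.$
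For the six transpositions in the standard three dimensional representation of $S_4,$
we have $\Gamma=\{\pm1\}$ and $\chi_{-1}$ is the sign character. The eigenvalues $6$
and $-6$ of $T_k$ have multiplicities $(9^k+15)/24$ and $(9^k-9)/24.$

\subsubsection{The general case}
Any tuple is similar to a block triangular one whose diagonal blocks are zero or
irreducible over $\C.$ Call two tuples $B,B'$ \dfn{comparable} if there is a $C$ with
$C^{-1}\|B_w\|\leq\|B'_w\|\leq C\|B_w\|$ for all $w.$ Sort the irreducible blocks, with
their repetitions, into comparability classes, and take the direct sum of each class.
We call the resulting tuples $X^{(1)},\ldots,X^{(p)}$ the \dfn{components} of $X.$ They
are quasi-multiplicative, so they have structure groups $K_1,\ldots,K_p.$

\begin{theorem}\label{general}
Let $X$ be any tuple with $\rho(X)>0,$ and let $s=a+b\geq1.$ A number of modulus
$\lambda_s(X)$ has the same algebraic multiplicity in $T_{a,b}(X)$ as in
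$\bigoplus_jT_{a,b}(X^{(j)}).$ In particular,
$$m_k=\sum_{j\,:\,\lambda_{2k}(X^{(j)})=\lambda_{2k}(X)}\ \int_{K_j}|\Tr u|^{2k}\dd u,$$
and for each $k$ either $m_k\leq n$ or $m_k\geq\frac1{k+1}\binom{2k}{k}.$
\end{theorem}
Theorem \ref{general} is proved in Section \ref{gensect}. It says nothing about
Jordan blocks, which may be nontrivial in this generality.

\subsection{A formula for the proximal dimension}
The number $r$ is of interest for other reasons. Suppose the $X_i$ are real,
invertible and strongly irreducible, that is, they preserve no finite union of proper
nonzero subspaces. Then $r$ is the multiplicity of the top Lyapunov exponent of a
product of independent identically distributed matrices whose law has support
$\{X_1,\ldots,X_d\}$ \cite{GR,BL}. If instead the $X_i$ are Kraus operators of an
irreducible quantum channel, then $r$ is the largest dimension of a dark subspace in
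the sense of Maassen and K\"ummerer \cite{MK}; see Remark \ref{dark}.

The definition of $r$ involves limits of arbitrarily long products. Nevertheless, it
can be read off from the first two Kronecker powers. Let $\Pi$ be the flip on
$\C^n\otimes\C^n,$ and let $\hat\phi_1^*$ be the adjoint of $\hat\phi_1$ for the
trace inner product.

\begin{theorem}\label{formula}
Let $X$ be irreducible, and put $V=\hat\phi_1(I)$ and $W=\hat\phi_1^*(I).$ Then
$$r=\frac{\Tr\big[(W\otimes W)\,\hat\phi_2(V\otimes V)\big]}
{\Tr\big[\Pi\,(W\otimes W)\,\hat\phi_2(V\otimes V)\big]}.$$
\end{theorem}

\begin{corollary}\label{algorithm}
The proximal dimension of an irreducible tuple with entries in $\mathbb Q(i)$ can be
computed in time polynomial in $n,$ $d$ and the bit length of the entries. Without
irreducibility, it is undecidable whether $r=1,$ even for tuples of $7$ by $7$ integer
matrices.
\end{corollary}
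Theorem \ref{formula} and Corollary \ref{algorithm} are proved in Section
\ref{formulasect}. For rational input satisfying the hypotheses above, we thus
obtain the multiplicity of the top Lyapunov exponent and the maximal dimension of a
dark subspace in polynomial time.

\subsection{The Parrilo-Jadbabaie relaxation and odd powers}
For real tuples, Parrilo and Jadbabaie \cite{PJ} replace $Y_k$ with its restriction to
symmetric tensors. As explained in \cite{Pascoe}, this amounts to studying the operator
$f(x)\mapsto\sum f(X_ix)$ on forms of degree $k.$ Its multiplicities turn out to be
the coefficients of a Molien series. We can also say exactly when $\lambda_k$ is an
eigenvalue of $Y_k$ for odd $k.$ The usual sufficient condition is an invariant
proper cone \cite{BN,OM}.

\begin{corollary}\label{real}
Let $X$ be real and irreducible over $\R.$
\begin{enumerate}
\item Restriction to $e\R^n$ is a bijection from the forms $f$ of degree $k\geq1$
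satisfying $\sum f(X_ix)=\lambda_kf(x)$ onto the $K$-invariant forms of degree $k.$
If $h_k$ is the dimension of that space, then
$$1+\sum_{k\geq1}h_kz^k=\int_K\frac{\mathrm du}{\det(I-zu)},\qquad |z|<1.$$
\item The number $\lambda_k$ is an eigenvalue of $Y_k$ for some odd $k$ if and only if
$\cS\cap-\cS=\{0\}.$ In that case it is an eigenvalue for exactly those odd $k$ with
$k\geq k_0,$ where $k_0$ is the least odd order of a nonzero $K$-invariant tensor over
$E,$ and $\rho(Y_k)^{1/k}\to\rho(X).$
\end{enumerate}
\end{corollary}
Every odd $k_0\geq3$ occurs with $n=d=2$: take the identity and the rotation by
$2\pi/k_0.$

Xu and Xiao \cite{XX} proved that $\limsup\rho(Y_k)^{1/k}=\rho(X)$ with no cone
hypothesis, and noted that the limit can fail to exist. Pascoe points out that, for
real tuples, the even terms converge. We show that the odd terms converge as well.

\begin{theorem}\label{odd}
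\begin{enumerate}
\item Let $X$ be any real tuple. Let $t_m$ be the largest $\alpha>0$ such that $\alpha$
and $-\alpha$ occur different numbers of times in the list $(\Tr X_w)_{|w|=m},$ or $0$
if there is no such $\alpha.$ Then
$$\lim_{k\to\infty,\ k\ \mathrm{odd}}\rho(Y_k)^{1/k}=\limsup_{m\to\infty}t_m^{1/m}.$$
\item Let $X$ be any tuple with entries in a number field containing exactly $q$ roots
of unity. Then $\rho(Y_k)^{1/k}$ converges along each residue class modulo $q.$
\end{enumerate}
\end{theorem}
Corollary \ref{real} and Theorem \ref{odd} are proved in Section \ref{realsect}. For
transcendental complex entries, convergence can fail along every arithmetic
progression; see Remark \ref{liouville}.

\subsection{Relation to earlier work}
For $k=1$ and $X$ irreducible over $\C,$ Theorem \ref{main} is the quantum
Perron-Frobenius theorem of \cite{EHK,Pascoe}. For unitary tuples, it is the familiar
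fact that the fixed vectors of an average of unitaries are their common fixed vectors.
Jungers \cite{Jungers} treats $Y_k$ when there is an invariant cone and a primitive
matrix. For invertible, strongly irreducible real tuples with $r=1,$ Guivarc'h and Le
Page \cite{GLP} prove a Perron-Frobenius theorem for transfer operators on projective
space, which covers the symmetric part of $Y_{2k}.$

The group $K$ is a standard object in the theory of matrix semigroups \cite{RR}, and
compact groups of this kind are known to control limiting measures. The model is
Rosenblatt's theorem for compact semigroups \cite{Rosenblatt}. Closest to our work are
the classifications of stationary measures on projective space by Benoist and Quint
\cite{BQ}, for invertible matrices, and of invariant measures of quantum trajectories
by Benoist, Pellegrini and Szczepanek \cite{BPS}. In our notation these concern the
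weights $s=0$ and $s=2.$ Condition \eqref{qm} and Lemma \ref{growth} come from the
thermodynamic formalism \cite{Feng,FK}, and our components correspond to the ergodic
equilibrium states in \cite{FK}. The function $F$ in Section \ref{harmsect} is a
version of Protasov's invariant norm \cite{Prot08}. For invertible matrices, $r$ is
usually found through the Zariski closure, following Goldsheid and Margulis \cite{GM}.
The use of traces in Theorem \ref{odd} is in the spirit of \cite{CZ,XX}. To our
knowledge, the general multiplicity formulas, the formula for $r$ and Theorem
\ref{odd} are new.

\section{Preliminaries}\label{prelim}
Throughout, $\|\cdot\|$ is the Euclidean operator norm. The set $\cS$ is a closed
semigroup which is stable under multiplication by nonnegative scalars. We write
$\Sigma=\{g\in\cS:\|g\|=1\},$ and we let $\cM$ consist of $0$ and the elements of $\cS$
of rank $r.$ Note that $\cS\cM$ and $\cM\cS$ are contained in $\cM.$

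\subsection{Growth of products}
Let $Z_m=\sum_{|w|=m}\|X_w\|^s.$ This sequence is submultiplicative, so
$\lambda_s=\inf Z_m^{1/m}.$ Clearly,
\begin{equation}\label{sandwich}
\rho(X)^s\leq\lambda_s\leq d\,\rho(X)^s.
\end{equation}
For $s=a+b$ we have $\|T_{a,b}^m\|\leq Z_m,$ and for $s=2k$ we have
$Z_m\leq\Tr\phi_k^m(I).$ This gives $\rho(T_{a,b})\leq\lambda_{a+b}$ and
$\rho(T_k)=\lambda_{2k}.$

Suppose $X$ is irreducible over $\F.$ The common kernel of the $X_i$ is a proper
invariant subspace, so it is zero. Hence, for $0\neq x\in\F^n,$ the vectors $X_wx$ span
a nonzero invariant subspace, which must be $\F^n.$ So for nonzero $g,h\in M_n(\F)$
some $gX_wh$ is nonzero, and \eqref{qm} follows from the compactness of
$\Sigma\times\Sigma.$

By continuity and homogeneity, it suffices to check \eqref{qm} when $g$ and $h$ are
products of the $X_i.$ So a tuple comparable to a quasi-multiplicative tuple is
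quasi-multiplicative. This applies to each component of a tuple, since a component
is comparable to any of its blocks.

\begin{lemma}\label{growth}
If $X$ is quasi-multiplicative and $s>0,$ then $\lambda_s>0$ and there is a $C$ such
that $\lambda_s^m\leq Z_m\leq C\lambda_s^m$ for all $m\geq1.$
\end{lemma}
\begin{proof}
By \eqref{qm} and submultiplicativity,
$$c^sZ_mZ_{m'}\leq\sum_{j=1}^\ell Z_{m+j+m'}\leq(Z_1+\cdots+Z_\ell)Z_{m+m'}.$$
So $Z_m/C$ is supermultiplicative for $C=c^{-s}(Z_1+\cdots+Z_\ell),$ and therefore
$Z_m/C\leq\lambda_s^m.$ Since $Z_1>0,$ we get $\lambda_s>0.$
\end{proof}

\subsection{The structure group}
For irreducible semigroups, the following is classical \cite{RR}.

\begin{proposition}\label{group}
Let $X$ be quasi-multiplicative. Then $\cS$ contains an idempotent of rank $r,$ and
any such idempotent $e$ has the following properties.
\begin{enumerate}
\item $K$ is a compact group with identity $e,$ and $e\cS e=\{tu:t\geq0,\ u\in K\}.$
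\item For each nonzero $x\in\cS$ there are $a\in e\cS$ and $b\in\cS e$ with $axb=e.$
\item $\cM=\cS e\cS.$
\end{enumerate}
\end{proposition}
\begin{proof}
Take $g\in\cS$ of rank $r$ and a word $w$ with $gX_wg\neq0,$ and let $h=gX_w.$ Since
$hg$ has rank $r,$ the matrix $h$ maps $\ran g=\ran h$ bijectively onto itself. Let
$e$ be the projection onto $E=\ran h$ along $\ker h,$ so that $h=ehe.$ (If an
idempotent of rank $r$ in $\cS$ is given, take $h=e$ to be that idempotent.)

{\bf(1)} The set $\mathcal C=\{x\in\cS:x=exe\}$ is a nonzero closed cone and a
semigroup. Its nonzero elements have rank $r,$ so they are invertible on $E.$ The
function
\begin{equation}\label{tau}
\tau(x)=|\det(exe|_E)|^{1/r}
\end{equation}
is continuous, homogeneous of degree one, and positive on the compact set
$\mathcal C\cap\Sigma.$ So $\{x\in\mathcal C:\tau(x)=1\}$ is a nonempty compact
subsemigroup of $GL(E),$ and hence a group. In particular $e\in\cS.$ It follows that
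$\mathcal C=e\cS e$ and that this group is $K.$

{\bf(2)} Using \eqref{qm} twice, find words with $eX_wxX_{w'}e\neq0.$ This element is
$tu$ with $t>0$ and $u\in K.$ Take $a=t^{-1}u^{-1}X_w$ and $b=X_{w'}e,$ where $u^{-1}$
is the inverse in $K.$

{\bf(3)} Clearly $\cS e\cS\subseteq\cM.$ Let $x\in\cS$ have rank $r,$ and take $a,b$
as in (2). Both $b$ and $xb$ have rank $r,$ so $\C^n=\ran b\oplus\ker x.$ The matrices
$x$ and $xbeax$ vanish on $\ker x,$ and they agree on $\ran b$ because
$xbe(axb)=xb.$ So $x=(xb)e(ax).$
\end{proof}

If $X$ is irreducible over $\F,$ then $K$ is irreducible on $e\F^n.$ Indeed, for
$0\neq x\in e\F^n,$ the vectors $eX_wex=eX_wx$ span $e\F^n.$

\section{A maximum principle}\label{harmsect}
In this section $X$ is quasi-multiplicative, $s>0,$ and $\lambda=\lambda_s.$ Let
$\cH_s$ be the space of continuous $f:\cS\to\C$ with $f(tg)=t^sf(g)$ for $t\geq0,$
normed by the supremum over $\Sigma.$ Define
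$$(\cL f)(g)=\lambda^{-1}\sum_if(gX_i).$$
We call $f$ \dfn{harmonic} if $\cL f=f.$

\begin{lemma}\label{ergodic}
For each $f\in\cH_s,$ the averages $\frac1N\sum_{m=0}^{N-1}\cL^mf$ converge in $\cH_s$
to a harmonic function $\hat f.$ If $f(g)=\|g\|^s,$ then $F=\hat f$ is strictly
positive on $\cS\setminus\{0\}.$
\end{lemma}
\begin{proof}
By Lemma \ref{growth}, the powers of $\cL$ are uniformly bounded. Let $\omega$ be the
modulus of continuity of $f$ on the unit ball of $\cS.$ For $g,g'\in\Sigma,$
homogeneity gives $|f(gX_w)-f(g'X_w)|\leq\|X_w\|^s\omega(\|g-g'\|),$ and so
$$|\cL^mf(g)-\cL^mf(g')|\leq C\omega(\|g-g'\|).$$
By the Arzel\`a-Ascoli theorem, the averages lie in a compact set. The mean ergodic
theorem now shows that they converge to a fixed point of $\cL.$

For $f(g)=\|g\|^s,$ condition \eqref{qm} gives
$$\sum_{j=1}^\ell\lambda^{m+j}\cL^{m+j}f(g)
=\sum_{|w|\leq\ell}\sum_{|w'|=m}\|gX_wX_{w'}\|^s\geq c^s\|g\|^s\lambda^m.$$
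Dividing by $\lambda^m$ and averaging over $m,$ we get
$(\lambda+\cdots+\lambda^\ell)F(g)\geq c^s\|g\|^s.$
\end{proof}

\begin{proposition}\label{maxprinciple}
Let $f\in\cH_s$ be harmonic.
\begin{enumerate}
\item $f(g)=\dfrac{F(g)}{F(e)}f(e)$ for all $g\in e\cS.$
\item If $f$ vanishes on $\cS e,$ then $f=0.$
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $f$ is real. Let $\mathcal R$ be either $e\cS=\{g\in\cS:eg=g\}$ or $\cS.$
In both cases $\mathcal R$ is a closed cone with $\mathcal R\cS\subseteq\mathcal R.$
The ratio $f/F$ attains its maximum $M$ over $\mathcal R\setminus\{0\}$ at some $g.$
The harmonic function $MF-f$ is nonnegative on $\mathcal R$ and vanishes at $g.$ So it
vanishes at every $gX_w,$ and by continuity on all of $g\cS.$ Choose $w$ with
$gX_we\neq0.$

{\bf(1)} If $\mathcal R=e\cS,$ then $gX_we$ is a positive multiple of an element of
$K,$ so $e\in g\cS.$ Thus $M=f(e)/F(e).$ The same argument for $-f$ shows that this
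is also the minimum of $f/F$ on $\mathcal R\setminus\{0\}.$

{\bf(2)} If $\mathcal R=\cS,$ then $MF(gX_we)=f(gX_we)=0.$ So $M=0$ and $f\leq0.$
Likewise $-f\leq0.$
\end{proof}

We define the \dfn{mean} of $f\in\cH_s$ to be
$$\mean_s(f)=\lim_{N\to\infty}\frac1N\sum_{m=1}^N\lambda^{-m}\sum_{|w|=m}f(X_w)
=\lambda^{-1}\sum_i\hat f(X_i).$$
It is a positive linear functional, and $\mean_s(\|\cdot\|^s)\geq1.$ We apply it to
matrix valued functions entrywise. The next proposition says that its support is
exactly $\cM.$

\begin{proposition}\label{support}
Let $f\in\cH_s.$ If $f$ vanishes on $\cM,$ then $\mean_s(f)=0.$ If $f\geq0$ and $f$
does not vanish identically on $\cM,$ then $\mean_s(f)>0.$
\end{proposition}
\begin{proof}
If $f$ vanishes on $\cM,$ so does each $\cL^mf,$ and so does $\hat f.$ As
$\cS e\subseteq\cM,$ Proposition \ref{maxprinciple} gives $\hat f=0.$

Now let $f\geq0$ and $f(g)>0$ with $g\in\cM.$ By parts (2) and (3) of Proposition
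\ref{group}, $g\in\cS x\cS$ for every $x\in\Sigma.$ By continuity and homogeneity,
there are words with $f(X_wxX_{w'})>0.$ Since $\Sigma$ is compact, there are $L$ and
$\varepsilon>0$ such that
$$\sum_{|w|,|w'|\leq L}f(X_wxX_{w'})\geq\varepsilon\|x\|^s\qquad\text{for all }x\in\cS.$$
Take the mean in $x.$ Shifting a bounded sequence does not change the limit of its
averages, so we obtain $(\lambda+\cdots+\lambda^L)^2\,\mean_s(f)\geq\varepsilon.$
\end{proof}

\section{The maximal spectrum and invariants of the structure group}

\subsection{The leading eigenspace}\label{leadsect}
A \dfn{representation of degree $s$} is a continuous map
$\pi:\cS\to\operatorname{End}(U),$ with $U$ a finite dimensional complex vector space,
such that $\pi(gh)=\pi(g)\pi(h)$ and $\pi(tg)=t^s\pi(g)$ for $t\geq0.$ Let
$$U^K=\{v\in U:\pi(u)v=v\text{ for all }u\in K\}.$$
Since $e\in K,$ this is a subspace of $\pi(e)U.$

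\begin{proposition}\label{repprop}
Let $X$ be quasi-multiplicative, let $\pi$ be a representation of degree $s>0,$ and
let $A=\sum\pi(X_i).$ Then the powers of $A/\lambda_s$ are bounded, and $\pi(e)$ maps
$\ker(A-\lambda_s)$ isomorphically onto $U^K.$ In particular, the algebraic
multiplicity of $\lambda_s$ in $A$ is $\int_K\Tr\pi(u)\dd u.$
\end{proposition}
\begin{proof}
We have $\|\pi(g)\|\leq C'\|g\|^s$ for some $C',$ so Lemma \ref{growth} shows that the
powers of $A/\lambda_s$ are bounded. Thus eigenvalues of modulus $\lambda_s$ are
semisimple, and $\hat A=\mean_s(\pi),$ the limit of the averages of these powers, is a
projection onto $\ker(A-\lambda_s).$

Let $Av=\lambda_sv.$ Each coordinate of $g\mapsto\pi(g)v$ is harmonic, because
$\sum_i\pi(gX_i)v=\pi(g)Av.$ By part (1) of Proposition \ref{maxprinciple},
$$\pi(u)\pi(e)v=\pi(u)v=\frac{F(u)}{F(e)}\pi(e)v\qquad\text{for all }u\in K.$$
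If $\pi(e)v\neq0,$ then $F/F(e)$ is a continuous homomorphism from the compact group
$K$ to the positive reals, so it equals $1.$ In any case, $\pi(e)v\in U^K.$

If $\pi(e)v=0,$ then $\pi(g)v=0$ for $g\in\cS e.$ By part (2) of Proposition
\ref{maxprinciple}, $\pi(g)v=0$ for all $g\in\cS.$ So $\lambda_sv=Av=0,$ which proves
injectivity.

Finally, let $v_0\in U^K.$ For $g\in\cS$ we have $ege=\tau(g)u$ for some $u\in K,$ with
$\tau$ as in \eqref{tau}. Hence $\pi(e)\pi(g)v_0=\pi(ege)v_0=\tau(g)^sv_0.$ Taking
means,
$$\pi(e)\hat Av_0=\mean_s(\tau^s)v_0.$$
Since $\tau(e)=1,$ Proposition \ref{support} gives $\mean_s(\tau^s)>0,$ which proves
surjectivity. The last statement holds because $\int_K\pi(u)\dd u$ is a projection
onto $U^K.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (1) and (2), apply Proposition \ref{repprop} to
$\pi(g)=\overline{g^{\otimes k}}\otimes g^{\otimes k}$ and recall that
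$\rho(T_k)=\lambda_{2k}.$

For (3), the vectorized Kraus operators of $\hat\phi_k$ span the range of its Choi
matrix, which is the mean of $g\mapsto(\vecc g^{\otimes k})(\vecc g^{\otimes k})^*.$ A
vector $y$ is in the kernel of this positive semidefinite matrix exactly when
$\mean_{2k}(|y^*\vecc g^{\otimes k}|^2)=0.$ By Proposition \ref{support}, that happens
exactly when $y$ is orthogonal to $\vecc g^{\otimes k}$ for all $g\in\cM.$
\end{proof}

Give $E$ a $K$-invariant inner product. Then $K$ is a closed subgroup of $U(r),$ and
$|\Tr u|\leq r$ with equality exactly on the group $Z=K\cap\T e$ of scalars in $K.$
Thus, as $k\to\infty,$ the probability measure proportional to $|\Tr u|^k\dd u$ gives
mass tending to $1$ to each neighborhood of $Z.$

\begin{proof}[Proof of Corollary \ref{dichotomy}]
If $r=1,$ then $|\Tr u|=1$ on $K$ and $m_k=1.$ In general, $m_k$ is the dimension of the
commutant of $K$ on $E^{\otimes k},$ which contains the commutant of $U(r).$ By
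Schur-Weyl duality, the latter has dimension $\sum(f^\nu)^2,$ where $\nu$ runs over
the partitions of $k$ with at most $r$ rows and $f^\nu$ counts standard tableaux of
shape $\nu.$ The partitions with at most two rows contribute
$\frac1{k+1}\binom{2k}{k},$ which exceeds $1$ for $k\geq2.$ This proves the lower bound
and the equivalence of (1), (2) and (3).

If $X_w$ is as in (4), its normalized powers have a limit point of rank one.
Conversely, if $r=1,$ then $e$ has the spectral property in (4). That property is
open, and $e$ is a limit of multiples of products. Finally, $m_k^{1/2k}$ is the
$L^{2k}(K)$ norm of the trace, which tends to its supremum norm $r.$
\end{proof}

\subsection{Other eigenvalues of maximum modulus}\label{phasesect}
We reduce to the leading eigenvalue by enlarging the tuple so that it records the
length of a word.

\begin{proof}[Proof of Theorem \ref{phases}]
Let $\pi(g)=\overline{g^{\otimes a}}\otimes g^{\otimes b}.$ Semisimplicity follows from
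Proposition \ref{repprop}. Let $X'_i=X_i\oplus\zeta X_i.$ Since $\|X'_w\|=\|X_w\|,$ the
tuple $X'$ is quasi-multiplicative and has the same $\lambda_s.$ Each element of its
semigroup $\cS'$ has the form $g\oplus zg$ with $g\in\cS$ and $z\in\T,$ and every
$g\in\cS$ occurs, by the compactness of $\T.$ So $X'$ has proximal dimension $2r.$
Some $e\oplus ze$ lies in $\cS',$ and its powers accumulate at $e\oplus e.$ The
structure group at this idempotent is
$$K'=\{u\oplus zu\in\cS':u\in K,\ z\in\T\},$$
and it maps onto $K.$

The formula $\pi'(g\oplus zg)=\bar z\,\pi(g)$ defines a representation of $\cS'$ of
degree $s,$ and $\sum\pi'(X_i')=\bar\zeta\,T_{a,b}.$ By Proposition \ref{repprop}, the
multiplicity of $\zeta\lambda_s$ in $T_{a,b}$ is the integral of $\bar z\Tr\pi(u)$
over $K'.$

Now $u\oplus zu\in K'$ if and only if there is a sequence $t_jX_{w_j}\to u$ with
$\zeta^{|w_j|}\to z.$ If $\zeta\notin\Gamma,$ then $K'$ contains $e\oplus z_0e$ for some
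$z_0\neq1.$ Translation by this element multiplies the integral by $\bar z_0,$ so the
integral is $0.$ If $\zeta\in\Gamma,$ then $K'\to K$ is injective, and so it is an
isomorphism of compact groups. Thus $z$ is a continuous character $\chi_\zeta(u)$ of
$K,$ it satisfies \eqref{chi}, and the integral is the one stated.
\end{proof}

\begin{proof}[Proof of Corollary \ref{period}]
Let $\Gamma_0$ be the group of $\zeta\in\Gamma$ for which $\chi_\zeta$ is trivial on
$Z.$ If $\zeta\in\Gamma\setminus\Gamma_0,$ translation by an element of $Z$ shows that
$\int_K|\Tr u|^{2k}\overline{\chi_\zeta(u)}\dd u=0$ for all $k.$ If $\zeta\in\Gamma_0,$
that integral is nonzero for large $k,$ by concentration near $Z.$ It remains to show
that $\Gamma_0$ is finite, as we can then take $q=|\Gamma_0|.$

The homomorphism $\zeta\mapsto\chi_\zeta$ has finite kernel, since each $\zeta$ in the
kernel gives an eigenvalue $\zeta\lambda_2$ of $T_1.$ Let $\zeta\in\Gamma_0.$ The
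differential of $\chi_\zeta$ has the form $H\mapsto i\Tr(HH_0)$ for a unique $H_0$ in
the Lie algebra of $K\subseteq U(r).$ It is invariant under conjugation, so $H_0$
commutes with $K,$ and $H_0$ is scalar by Schur's lemma. Then $\exp(tH_0)\in Z$ for
all real $t,$ so $\Tr H_0^2=0$ and $H_0=0.$ Hence $\chi_\zeta$ factors through the
finite group of connected components of $K,$ which leaves finitely many possibilities.
\end{proof}

\subsection{Reducible tuples}\label{gensect}
The next lemma shows that different components cannot combine to produce an
eigenvalue of modulus $\lambda_s.$

\begin{lemma}\label{mixed}
Let $B^1,\ldots,B^s$ be quasi-multiplicative $d$-tuples with
$\lambda_s(B^j)\leq\lambda$ for all $j.$ If $A=\sum_iB^1_i\otimes\cdots\otimes B_i^s$
has an eigenvalue of modulus $\lambda,$ then the $B^j$ are pairwise comparable.
\end{lemma}
\begin{proof}
Let $\cS_j$ be the semigroup of $B^j,$ and let $F_j$ be its positive harmonic function
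of degree $s$ from Lemma \ref{ergodic}. Let $v$ be an eigenvector for the given
eigenvalue. Choose $g_j\in\cS_j$ to maximize
$$M=\|(g_1\otimes\cdots\otimes g_s)v\|$$
over the compact set where $F_1(g_1)=\cdots=F_s(g_s)=1.$ Since $Av\neq0,$ we have
$M>0.$ By homogeneity, the inequality of arithmetic and geometric means, and
harmonicity,
\begin{align*}
\lambda^mM=\|(g_1\otimes\cdots\otimes g_s)A^mv\|
&\leq M\sum_{|w|=m}\prod_{j=1}^sF_j(g_jB^j_w)^{1/s}\\
&\leq\frac Ms\sum_{j=1}^s\sum_{|w|=m}F_j(g_jB_w^j)\\
&=\frac Ms\sum_{j=1}^s\lambda_s(B^j)^m\leq\lambda^mM.
\end{align*}
Equality holds throughout, so $F_j(g_jB_w^j)$ is independent of $j$ for every word
$w.$ Take $\ell$ large enough that \eqref{qm} holds for all of the $B^j.$ The quantity
$$\max_{|w'|\leq\ell}F_j(g_jB^j_{w'}B^j_w)$$
is independent of $j.$ By \eqref{qm}, it lies between two fixed positive multiples of
$\|B^j_w\|^s.$
\end{proof}

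\begin{proof}[Proof of Theorem \ref{general}]
Let $\lambda=\lambda_s(X),$ which is positive by \eqref{sandwich}. Passing to diagonal
blocks does not increase norms, so $\lambda_s(X^{(j)})\leq\lambda$ for all $j.$ Since
$$\Tr T_{a,b}^m=\sum_{|w|=m}(\overline{\Tr X_w})^a(\Tr X_w)^b,$$
the nonzero eigenvalues of $T_{a,b}$ and their algebraic multiplicities are unchanged
when we replace $X$ by $X^{(1)}\oplus\cdots\oplus X^{(p)}.$ After that replacement,
$T_{a,b}$ is a direct sum of matrices $A$ as in Lemma \ref{mixed}, with one summand
for each way of assigning a component to each tensor factor. (The first $a$ factors
are conjugated.) By the lemma, a summand can have an eigenvalue of modulus $\lambda$
only if the same component is assigned to every factor. Those summands are the
$T_{a,b}(X^{(j)}).$

The formula for $m_k$ now follows from Theorem \ref{main}. It has at most $n$ terms.
By Corollary \ref{dichotomy}, each of them is $1$ or is at least
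$\frac1{k+1}\binom{2k}{k}.$
\end{proof}

\section{The proximal dimension formula}\label{formulasect}
We use Section \ref{harmsect} in two different degrees. Degree $2$ supplies inner
products in which all nonzero singular values of an element of $\cM$ are equal. Degree
$4$ lets us average a ratio which counts them.

\begin{proof}[Proof of Theorem \ref{formula}]
Let $X$ be irreducible over $\F.$ The matrices $V=\mean_2(gg^*)$ and $W=\mean_2(g^*g)$
are nonzero, are positive semidefinite, have entries in $\F,$ and satisfy
$$\sum X_iVX_i^*=\lambda_2V,\qquad\sum X_i^*WX_i=\lambda_2W.$$
So their ranges are invariant under the $X_i$ and the $X_i^*$ respectively, and both
matrices are positive definite. Let $V_0=eVe^*$ and $W_0=e^*We.$

The entries of $g\mapsto gVg^*$ are harmonic of degree $2.$ We apply Propositions
\ref{maxprinciple} and \ref{repprop} to $X,$ and also to the irreducible tuple
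$(X_i^*)$ with the idempotent $e^*.$ This gives nonnegative scalars $\beta(b)$ and
$\alpha(a)$ such that
\begin{equation}\label{conformal}
bVb^*=\beta(b)V_0\quad(b\in e\cS),\qquad a^*Wa=\alpha(a)W_0\quad(a\in\cS e),
\end{equation}
with $\alpha=\beta=1$ on $K.$ For $u\in K$ it follows that
$$uV_0W_0=V_0(u^{-1})^*W_0=V_0W_0u.$$
The matrix $V_0W_0=eVe^*We$ has the same nonzero eigenvalues as the nonzero positive
semidefinite matrix $W^{1/2}eVe^*W^{1/2}.$ So it has an eigenvalue $\gamma>0.$ As $K$
is irreducible on $e\F^n,$ we get $V_0W_0=\gamma e.$

For $g\in\cS,$ let $H(g)=WgVg^*,$ and define nonnegative functions in $\cH_4$ by
$$f_1(g)=(\Tr H(g))^2,\qquad f_2(g)=\Tr\big(H(g)^2\big).$$
If $g\in\cM,$ then $g=ab$ with $a\in\cS e$ and $b\in e\cS,$ by Proposition
\ref{group}. By \eqref{conformal},
$$\Tr\big(H(g)^j\big)=\Tr\big((bVb^*\,a^*Wa)^j\big)=r\,(\alpha(a)\beta(b)\gamma)^j
\qquad(j=1,2).$$
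So $f_1-rf_2$ vanishes on $\cM,$ and $f_2(e)=r\gamma^2>0.$ By Proposition
\ref{support},
$$\mean_4(f_1)=r\,\mean_4(f_2)\qquad\text{and}\qquad\mean_4(f_2)>0.$$
Finally, $(W\otimes W)\hat\phi_2(V\otimes V)=\mean_4(H\otimes H),$ while
$f_1=\Tr(H\otimes H)$ and $f_2=\Tr[\Pi(H\otimes H)].$
\end{proof}

\begin{proof}[Proof of Corollary \ref{algorithm}]
For $k=1,2,$ the map $\phi_k$ acts on Hermitian matrices by a rational matrix of size
$n^{2k}.$ Its minimal polynomial $\mu_k$ can be computed in polynomial time. The number
$\lambda_{2k}$ is the largest real root of $\mu_k,$ and it is a simple root by Theorem
\ref{main}. Therefore
$$\hat\phi_k=\frac{Q_k(\phi_k,\lambda_{2k})}{\mu_k'(\lambda_{2k})},
\qquad\text{where }Q_k(z,y)=\frac{\mu_k(z)-\mu_k(y)}{z-y}.$$
When this is substituted into Theorem \ref{formula}, the scalar denominators cancel.
We get $r=G_1(\lambda_2,\lambda_4)/G_2(\lambda_2,\lambda_4)$ for polynomials
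$G_1,G_2\in\mathbb Q[y_1,y_2]$ which can be computed in polynomial time. For each
$j=1,\ldots,n,$ the assertion that $G_1-jG_2$ vanishes at the largest real roots of
$\mu_1$ and $\mu_2$ is a first order sentence over the reals in a fixed number of
variables. Such sentences can be decided in polynomial time \cite{Renegar}.

For the second statement, let $B$ be a tuple of $3$ by $3$ integer matrices, and let
$X_i=1\oplus B_i\oplus B_i.$ If some $B_w$ is zero, then $r=1.$ Otherwise
$\|B_w\|\geq1$ for all $w,$ so each element of $\cS$ has the form $t\oplus g\oplus g$
with $\|g\|\geq t\geq0,$ and $r\geq2.$ Whether some $B_w$ is zero is undecidable, by
Paterson's theorem \cite{Paterson}.
\end{proof}

\begin{rem}\label{dark}
Let $X$ be irreducible over $\C$ with $\sum X_i^*X_i=I.$ A subspace $D$ is \dfn{dark}
if every $X_w$ restricts to a scalar multiple of an isometry on $D.$ (We allow
$\dim D=1.$) Here $W=I,$ so \eqref{conformal} with $a=X_we$ shows that $E$ is dark.
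Conversely, if $D\neq0$ is dark, then each element of $\cS$ is zero or injective on
$D.$ By irreducibility some $eX_w$ is nonzero on $D,$ so $\dim D\leq r.$
\end{rem}

\section{Real tuples and odd Kronecker powers}\label{realsect}

\subsection{Invariant forms and invariants of odd order}
\begin{proof}[Proof of Corollary \ref{real}]
{\bf(1)} The transposed tuple is irreducible and has the same $\lambda_k.$ Its
semigroup is $\cS^T,$ and its structure group at $e^T$ is $K^T.$ The formula
$\pi(g^T)f=f\circ g$ defines a representation of $\cS^T$ of degree $k$ on the forms of
degree $k.$ Now apply Proposition \ref{repprop}, identifying $f\circ e$ with the
restriction of $f$ to $e\R^n.$ All of the maps involved are real, so the conclusion
holds for real forms as well as complex ones. The generating function is Molien's
formula.

{\bf(2)} By Proposition \ref{repprop}, $\lambda_k$ is an eigenvalue of $Y_k$ exactly when
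$E^{\otimes k}$ contains a nonzero $K$-invariant tensor. By part (2) of Proposition
\ref{group}, $\cS\cap-\cS\neq\{0\}$ if and only if $-e\in K.$ If $-e\in K,$ there are
no nonzero invariants of odd order. If $-e\notin K,$ then $Z=\{e\}$ because $K$ is
real, and concentration near $Z$ gives $\int_K(\Tr u)^k\dd u>0$ for all large $k.$

A compact real group has a nonzero invariant tensor of order $2.$ So an invariant of
order $k$ gives one of order $k+2,$ which proves the statement about $k_0.$ We then
have $\rho(Y_k)=\lambda_k$ for all $k\geq k_0,$ and \eqref{sandwich} gives the limit.
\end{proof}

\subsection{Convergence along residue classes}
For part (2) of Theorem \ref{odd}, we need the following consequence of the subspace
theorem. It is due to Evertse \cite{Evertse} and to van der Poorten and Schlickewei; a
full proof is in the appendix of \cite{FH}. If $c_1,\ldots,c_p$ and
$\alpha_1,\ldots,\alpha_p$ are nonzero algebraic numbers, and no ratio
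$\alpha_i/\alpha_j$ with $i\neq j$ is a root of unity, then
\begin{equation}\label{powersum}
\lim_{k\to\infty}\Big|\sum_jc_j\alpha_j^k\Big|^{1/k}=\max_j|\alpha_j|.
\end{equation}
(The result is usually stated for algebraic integers with $\max|\alpha_j|>1.$ One
reduces to that case by multiplying through by a large integer.) If the $|\alpha_j|$
are distinct, \eqref{powersum} is elementary and needs no arithmetic hypothesis.

\begin{proof}[Proof of Theorem \ref{odd}]
In the real case let $q=2.$ In either case, fix a residue $\kappa$ modulo $q,$ and let
$k$ range over that residue class. For each $m,$ sort the nonzero traces $\Tr X_w$
with $|w|=m$ into classes, two traces being in the same class if their ratio is a
$q$-th root of unity. Choose a representative $\alpha$ of each class, and let
$c_\alpha$ be the sum of $(\Tr X_w/\alpha)^\kappa$ over the words in that class. Then
$$\Tr Y_k^m=\sum_{|w|=m}(\Tr X_w)^k=\sum_\alpha c_\alpha\alpha^k,
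\qquad\sum_\alpha|c_\alpha|\leq d^m.$$
Let $t_m$ be the largest $|\alpha|$ with $c_\alpha\neq0,$ or $0$ if there is none. For
real $X$ and $\kappa=1,$ this is the number in the statement. Let
$t=\limsup t_m^{1/m},$ which is at most $\max\|X_i\|.$

First fix $k.$ Since $|\Tr Y_k^m|\leq d^mt_m^k,$
$$\rho(Y_k)=\limsup_{m\to\infty}|\Tr Y_k^m|^{1/m}\leq d\,t^k.$$
So $\limsup_k\rho(Y_k)^{1/k}\leq t.$

Now fix $m.$ In the real case, the representatives $\alpha$ have distinct moduli. In
the algebraic case, their ratios lie in the given number field and are not $q$-th
roots of unity, so they are not roots of unity at all. Either way, \eqref{powersum}
gives $|\Tr Y_k^m|^{1/k}\to t_m.$ Since $|\Tr Y_k^m|\leq n^k\rho(Y_k)^m,$ we get
$$\liminf_k\rho(Y_k)^{1/k}\geq(t_m/n)^{1/m}.$$
Taking the limit superior in $m$ shows that $\rho(Y_k)^{1/k}\to t.$
\end{proof}

\begin{rem}\label{liouville}
The scalar tuples $(1,-1,x)$ with $0\leq x\leq1$ show that the odd limit can be any
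number between $0$ and $\rho(X).$ For complex entries, consider $X=(1,e^{i\theta}).$
Given an arithmetic progression and an integer $L,$ the set of $\theta$ such that
$|1+e^{ik\theta}|<k^{-k}$ for some $k>L$ in the progression is open and dense. By
Baire's theorem, there is a $\theta\notin\pi\mathbb Q$ in all of these sets. For that
$\theta,$ the sequence $\rho(Y_k)^{1/k}$ has limit inferior $0$ and limit superior $1$
along every arithmetic progression.
\end{rem}

\end{document}
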